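\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Finite-Entropy Criterion\\
for the Entropic Conditional Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a real random variable $\xi$ that has a conditional density given $\eta$ and
satisfies $\sigma^2=\E\Var(\xi\mid\eta)<\infty$. For an i.i.d.\ sample $(\xi_i,\eta_i)$ from
this pair, let $h_n$ be the expected conditional entropy of $n^{-1/2}(\xi_1+\cdots+\xi_n)$
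given $\eta_1,\ldots,\eta_n$. Ye, Yao, Yuan and Wang showed that $h_n$ tends to
$\frac12\log(2\pi e\sigma^2)$ exactly when some $h_{n_0}$ is finite. We give a short,
self-contained proof under the same hypotheses. The conditional density of the sum of the
first $n_0$ terms is cut at height $n$. Plancherel's identity and the classical central limit
theorem handle the part below the cut, and Jensen's inequality handles the part above it.
The proof uses no Fisher information, no entropy power inequality and no earlier entropic or
local limit theorem.

\medskip\noindent
\textbf{MSC2020:} Primary 60F05; secondary 94A17.
\end{abstract}

\section{Introduction}

The study of the central limit theorem through entropy goes back to Linnik \cite{Linnik}.
Its basic result is due to Barron \cite{Barron}: for i.i.d.\ summands with a density and
finite variance $\sigma^2$, the differential entropy of the normalized sum tends to
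$\frac12\log(2\pi e\sigma^2)$ as soon as it is finite once. Barron's proof integrates Fisher
information by means of de Bruijn's identity.

A second approach passes through local limit theorems and Prokhorov's method of decomposing
densities \cite{Prokhorov}. Bobkov, Chistyakov and G\"otze \cite{BCGrate,BCGstable} used it
to reprove Barron's theorem, to obtain rates under moment conditions, and to treat
non-extremal stable limits. Bobkov \cite{Orlicz} extended it to Orlicz norms, and Bobkov and
Marsiglietti \cite{BM} bounded relative entropy by the $L^2$ distance to the normal density
under a second-moment constraint. Both approaches are surveyed in \cite[Section 6]{Survey},
which also records a simplification of Barron's argument by Harremo\"es and Vignat.

In the conditional problem each summand $\xi_i$ comes with side information $\eta_i$, and the
pairs $(\xi_i,\eta_i)$ are i.i.d.\ copies of $(\xi,\eta)$. The quantities of interest are
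\begin{equation}\label{eq:def}
  W_n=\frac{1}{\sqrt n}\sum_{i=1}^n\xi_i,\qquad
  \bfeta_n=(\eta_1,\ldots,\eta_n),\qquad
  h_n=\E\,h(W_n\mid\bfeta_n),
\end{equation}
where $h(W_n\mid\bfeta_n)$ is the random entropy of the conditional law. Once $\bfeta_n$ is
fixed, the summands are in general no longer identically distributed. Ma, Yao, Yuan and Zhang
\cite{MYYZ} obtained the Gaussian limit of $h_n$ under hypotheses that include finite expected
conditional Fisher information. Ye, Yao, Yuan and Wang \cite{YYYW} then showed that, if $\xi$
has a conditional density and $\E\Var(\xi\mid\eta)<\infty$, it is necessary and sufficient that
$h_{n_0}>-\infty$ for some $n_0$. Ye and Yao \cite{YY} have since proved a companion criterion
for convergence of Fisher information when the conditional laws are log-concave. All three
papers work with Gaussian smoothing and Fisher information.

This note gives a short proof of the criterion of \cite{YYYW} along the second approach. The
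simplification comes from the choice of decomposition. We truncate a single density, the
conditional density $r$ of $\xi_1+\cdots+\xi_{n_0}$, and we do so at the moving height $n$.
The part of $r$ where $r\le n$ has squared $L^2$ norm at most $n$. This is harmless, because
the other summands damp high frequencies exponentially in $n$. On the part where $r>n$,
rescaling by $\sqrt n$ costs $\frac12\log n$ in entropy per unit of mass. This is less than
$\log r$, so the whole contribution is controlled by a tail of the convergent integral
$\E\int r\log^+r$.

The other ingredients are familiar. The separation of low and high frequencies is that of
Gnedenko's local limit theorem \cite{GK}. Computing a second moment from two copies in the same
environment is standard for random media; see, for instance, \cite{Bolthausen}. The plan of
proving a local limit theorem for a bounded part of the density, and bounding the entropy of
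the rest through one convolution factor, is taken from \cite[Sections 3--6]{BCGstable}. That is
the closest earlier argument known to us.

Section \ref{sec:main} contains the statement and a comparison with earlier proofs. In Section
\ref{sec:trunc} we define the truncation and prove that its bounded part converges in mean
square. The theorem is deduced in Section \ref{sec:proof}.

\section{Main result}\label{sec:main}

Logarithms are natural, $\log^+=\max(\log,0)$, and $0\log0=0$. Unmarked integrals are over
$\mathbb R$ with respect to Lebesgue measure, and the entropy of a density $p$ is
$h(p)=-\int p\log p$. The variable $\xi$ is real, while $\eta$ may take values in any
measurable space.

\begin{theorem}[Finite-entropy criterion of Ye, Yao, Yuan and Wang]\label{th:main}
Suppose that the conditional law of $\xi$ given $\eta$ almost surely has a Lebesgue density,
and that $\sigma^2=\E\Var(\xi\mid\eta)$ is finite. Define $h_n$ by \eqref{eq:def} from i.i.d.\
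copies of $(\xi,\eta)$. Then
\begin{equation}\label{eq:limit}
  \lim_{n\to\infty}h_n=\frac12\log(2\pi e\sigma^2)
\end{equation}
if and only if $h_{n_0}>-\infty$ for at least one $n_0\ge1$.
\end{theorem}

\begin{remark}[Comparison with earlier proofs]
The proof in \cite{YYYW} adds Gaussian noise and establishes continuity of Fisher information
on a compact class of smoothed densities. It imports compactness, tail estimates and the
entropic limit theorem for the smoothed sums from \cite{MYYZ}. The noise is removed along
$n=2^mn_0$ by de Bruijn's identity and the Fisher information inequality, and the full sequence
is reached by the Shannon--Stam inequality and Fekete's lemma. None of these steps occurs below.

The unconditional proof in \cite{BCGstable} cuts every summand at a fixed height and expands
the convolution binomially. It then needs a uniform local limit theorem, moment and entropy
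estimates for the terms of the expansion, and uniform integrability of $W_n^2$. The moving cut
produces just two terms, with one estimate for each. Taking $\eta$ constant therefore also gives
a short proof of Barron's theorem for summands with a density.
\end{remark}

\begin{example}[Why a truncation is needed]
Let $\mathbb P(\eta>y)=y^{-2}$ for $y\ge1$, and let $\xi$ be $\mathcal N(0,e^{-2\eta})$ given
$\eta$. Then $h_1=\frac12\log(2\pi e)-2$, so \eqref{eq:limit} holds. The conditional density
$p_n$ of $W_n$ is normal with variance at most $e^{-2M_n}$, where $M_n=\min_{i\le n}\eta_i$.
Since $\mathbb P(M_n>y)=y^{-2n}$ for $y\ge1$,
\[
  \E\int p_n^2\ \ge\ \frac{\E e^{M_n}}{2\sqrt\pi}=\infty\qquad\text{for every }n.
\]
Thus the mean-square convergence proved in the next section can fail for the untruncated
densities.
\end{example}

\section{Truncation and mean-square convergence}\label{sec:trunc}

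This section uses the two standing hypotheses of Theorem \ref{th:main}, but no assumption on
entropy.

\subsection{Truncation of the conditional density}

A law with a density has positive variance, so $\sigma>0$. Let $m(\eta)$ be the mean of the
conditional law of $\xi$. Replacing $\xi$ by $(\xi-m(\eta))/\sigma$ translates the conditional
law of $W_n$ and rescales it by $1/\sigma$. This subtracts $\log\sigma$ from each $h_n$ and
from the right side of \eqref{eq:limit}. We may therefore assume from now on that
\begin{equation}\label{eq:normal}
  \E[\xi\mid\eta]=0,\qquad \E\xi^2=\sigma^2=1 .
\end{equation}
Let $\varphi$ be the standard normal density. The classical central limit theorem for the
i.i.d.\ sequence $(\xi_i)$ gives
\begin{equation}\label{eq:clt}
  \E F(W_n)\to\int F\varphi\qquad\text{for every bounded continuous }F.
\end{equation}

By the Radon--Nikodym theorem the conditional density $f(x\mid y)$ of $\xi$ given $\eta=y$ can
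be chosen jointly measurable. The functions $f_i=f(\,\cdot\mid\eta_i)$ are i.i.d.\ random
densities, and the conditional density of $W_n$ given $\bfeta_n$ is
\[
  p_n(x)=\sqrt n\,(f_1*\cdots*f_n)(\sqrt n\,x).
\]
Fix an integer $k\ge1$ and put $r=f_1*\cdots*f_k$. For $n>k$, let
\[
  g_n=r\mathbf 1_{\{r\le n\}},\qquad
  b_n=r\mathbf 1_{\{r>n\}},\qquad
  q_n=f_{k+1}*\cdots*f_n .
\]
Then $p_n=u_n+v_n$, where
\begin{equation}\label{eq:split}
  u_n(x)=\sqrt n\,(g_n*q_n)(\sqrt n\,x),\qquad
  v_n(x)=\sqrt n\,(b_n*q_n)(\sqrt n\,x).
\end{equation}

\subsection{Mean-square convergence of the bounded part}

For a random function $w$, write $\|w\|=(\E\int w^2)^{1/2}$ and
$\hat w(t)=\int e^{itx}w(x)\,dx$.

\begin{proposition}[Mean-square convergence]\label{prop:L2}
Under \eqref{eq:normal}, for each fixed $k$, the functions $u_n$ in \eqref{eq:split} satisfy
$\|u_n-\varphi\|\to0$.
\end{proposition}

\begin{proof}
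The function $\psi(t)=\E|\hat f_1(t)|^2\ge0$ is the characteristic function of $\xi-\xi'$, where
$\xi$ and $\xi'$ are conditionally i.i.d.\ given $\eta$. This difference has mean $0$ and
variance $2$, so $\psi(t)=1-t^2+o(t^2)$ as $t\to0$. It also has a density, so $\psi(t)<1$ for
$t\ne0$, and $\psi$ vanishes at infinity by the Riemann--Lebesgue lemma. As $\psi$ is
continuous, there are $\delta>0$ and $\rho<1$ with
\[
  \psi(t)\le e^{-t^2/2}\quad(|t|\le\delta),\qquad
  \psi(t)\le\rho\quad(|t|>\delta).
\]
The random functions $g_n,f_{k+1},\ldots,f_n$ are independent, so Plancherel's identity gives
\[
  \|u_n\|^2=\frac{\sqrt n}{2\pi}\int\E|\hat g_n(t)|^2\,\psi(t)^{n-k}\,dt .
\]
On $|t|\le\delta$, use $|\hat g_n|\le1$ and substitute $t=s/\sqrt n$. On $|t|>\delta$, use
$\psi\le\rho$ and $\frac1{2\pi}\int|\hat g_n|^2=\int g_n^2\le n$. The result is
\[
  \|u_n\|^2\le\frac1{2\pi}\int_{|s|\le\delta\sqrt n}\psi(s/\sqrt n)^{n-k}\,ds
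  +n^{3/2}\rho^{\,n-k}.
\]
The integrand tends to $e^{-s^2}$, and it is at most $e^{-s^2/4}$ when $n\ge2k$. By dominated
convergence,
\begin{equation}\label{eq:square}
  \limsup_{n\to\infty}\|u_n\|^2\le\frac1{2\pi}\int e^{-s^2}ds=\|\varphi\|^2 .
\end{equation}
Dominated convergence also gives $\E\int v_n=\E\int_{\{r>n\}}r\to0$. Since $\varphi$ is bounded
and continuous, \eqref{eq:clt} yields
\begin{equation}\label{eq:cross}
  \E\int u_n\varphi=\E\varphi(W_n)-\E\int v_n\varphi\ \to\ \|\varphi\|^2 .
\end{equation}
Expanding $\|u_n-\varphi\|^2$ and inserting \eqref{eq:square} and \eqref{eq:cross} completes the
proof.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We keep the normalization \eqref{eq:normal}, so the limit in \eqref{eq:limit} is
$h(\varphi)=\frac12\log(2\pi e)$. The upper bound on $h_n$ is the usual Gaussian one. The lower
bound comes from a single pointwise inequality for $u_n+v_n$.

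\begin{proof}
Necessity is immediate, because $h(\varphi)$ is finite. We turn to sufficiency.

From $\log z\le z-1$ we get
\[
  -p_n\log p_n\le p_n\log(1/\varphi)+\varphi-p_n .
\]
Since $\E W_n^2=1$, the right side is integrable with respect to $\mathbb P\otimes dx$, with
integral $h(\varphi)$. Hence the negative part of $p_n\log p_n$ is integrable, and
$h_n=-\E\int p_n\log p_n$ is well defined, with
\begin{equation}\label{eq:upper}
  -\infty\le h_n\le h(\varphi).
\end{equation}

Suppose that $h_{n_0}>-\infty$, and take $k=n_0$ in Section \ref{sec:trunc}. Then
$\E\int p_k\log^+p_k<\infty$. A change of variable gives
$\int r\log^+r=\int p_k\log^+(p_k/\sqrt k)$, so $\E\int r\log^+r<\infty$ as well. By dominated
convergence,
\begin{equation}\label{eq:tail}
  \tau_n:=\E\int_{\{r>n\}}r\log r\ \to\ 0 .
\end{equation}

Fix $\eps>0$ and let $n>\max(k,\eps^{-2})$. The function $\Phi(z)=z\log^+(\sqrt n\,z/\eps)$ is
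nonnegative and convex on $[0,\infty)$. As $q_n$ is a probability density, Jensen's inequality
gives $\Phi(b_n*q_n)\le\Phi(b_n)*q_n$. On $\{r>n\}$ we have $\sqrt n/\eps<n<r$, and so
$\Phi(r)\le2r\log r$ there. Therefore
\begin{equation}\label{eq:bad}
  \E\int v_n\log^+\frac{v_n}{\eps}
  =\E\int\Phi(b_n*q_n)\le\E\int\Phi(b_n)\le2\tau_n .
\end{equation}

Convexity of $z\log z$ gives the log-sum inequality
\[
  (u+v)\log\frac{u+v}{\alpha+\beta}\le u\log\frac u\alpha+v\log\frac v\beta
  \qquad(u,v\ge0,\ \ \alpha,\beta>0).
\]
Take $\alpha=\varphi+\eps$ and $\beta=\eps$, and apply $\log z\le z-1$ to the first term on the
right:
\[
  p_n\log\frac{p_n}{\varphi+2\eps}
  \le u_n\log\frac{u_n}{\varphi+\eps}+v_n\log\frac{v_n}{\eps}
  \le\frac{u_n\,|u_n-\varphi|}{\eps}+v_n\log^+\frac{v_n}{\eps}.
\]
Integrate with respect to $\mathbb P\otimes dx$. By the Cauchy--Schwarz inequality and
\eqref{eq:bad},
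\begin{equation}\label{eq:key}
  -h_n\le\E\log\bigl(\varphi(W_n)+2\eps\bigr)
  +\frac{\|u_n\|\,\|u_n-\varphi\|}{\eps}+2\tau_n .
\end{equation}
The last two terms tend to $0$ by Proposition \ref{prop:L2} and \eqref{eq:tail}. The function
$\log(\varphi+2\eps)$ is bounded and continuous, so \eqref{eq:clt} applies to the first term, and
\[
  \liminf_{n\to\infty}h_n\ge-\int\varphi\log(\varphi+2\eps).
\]
As $\eps\downarrow0$, the right side increases to $h(\varphi)$ by monotone convergence. Together
with \eqref{eq:upper}, this proves that $h_n\to h(\varphi)$.
\end{proof}

\end{document}
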